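# The Minimax Price of Missing Responses in Model Averaging for Varying-Coefficient Partially Linear Models with Small Leverages

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimality theorems for model averaging with missing responses compare an estimator with the best average of fits computed from the same incomplete data. We compare it with the best average that complete data would have allowed, and find the smallest loss ratio that can be guaranteed for all bounded means. We assume a fixed design, responses missing at random, homoscedastic normal errors and leverages of order $o(1/\log n)$. The selection probabilities are bounded away from zero and are known or consistently estimated in a parametric model. The number of candidates times $\log n$ is negligible relative to the effective dimension of every average. The minimax ratio, in probability, is then asymptotically $\rho_n$, the supremum over the weights of the value of an explicit semidefinite program. The estimator attaining it is also asymptotically no worse than the best average of inverse probability weighted fits. We show that $\rho_n$ is at most the reciprocal of the smallest eigenvalue of the normalized, selection-weighted Gram matrix. In a one-candidate example solved in closed form, no estimator that stays in the span of the regressors attains $\rho_n$.

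**Keywords:** model averaging; minimax lower bound; complete-data oracle; varying-coefficient partially linear model; missing data

**MSC:** 62D10; 62C20; 62G08

## 1. Introduction

The standard guarantee for model averaging is asymptotic optimality: the loss at the selected weights, divided by the loss at the best weights, tends to one. For complete data, it is known for the Mallows criterion [1,2], for the heteroscedasticity-robust $C_p$ (HRC$_p$) criterion [3], and for a Mallows-type criterion in the varying-coefficient partially linear model (VCPLM) [4].

For responses missing at random (MAR), References [5,6] obtained this guarantee in linear models. Zeng, Cheng and Hu [7], whose paper is our starting point, obtained it in the VCPLM by applying HRC$_p$ to an inverse probability weighted (IPW) synthetic response. Under covariate shift, Reference [8] recently averaged least squares fits whose importance weights are raised to different powers. In each of these theorems, the benchmark is the best average of the method's own fits. Any noise added by the weighting is charged to the benchmark too, so the theorem cannot tell whether that noise was necessary.

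A benchmark free of this defect is the *complete-data oracle*, the risk of the best average when no response is missing. The conditions of [7] make the two benchmarks agree, because they force the risk to be of larger order than the number of regressors, and variance is then negligible. We ask what can be guaranteed for all bounded means, including those for which averaging must trade bias against variance.

Several related questions have been studied. Reference [9] found sharp minimax constants for smooth regression with MAR responses. References [10,11] examined the choice between weighted and efficient estimation under misspecification, and References [12,13] gave near-minimax procedures under covariate shift. In sampling theory, References [14,15] give optimal constants for reconstruction relative to one fixed subspace; the first allows corrections outside the subspace, and the second trades stability against model error. To our knowledge, the minimax ratio to the complete-data averaging oracle has not been determined.

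Under the conditions of Section 2.3, we determine this ratio $\rho_n$ for each design, candidate family and vector of selection probabilities. Theorem 1 is a lower bound for all estimators under normal errors. Theorem 2 attains it, and matches the benchmark of [7] at the same time. Theorem 3 bounds $\rho_n$ by the reciprocal of one eigenvalue, however small the individual selection probabilities are. Theorem 4 solves an example in which misspecification raises the ratio and an optimal estimator must leave the candidate model.

Section 2 defines $\rho_n$ and states the minimax result. Section 3 evaluates $\rho_n$ and compares it with IPW averaging. Section 4 concludes, and Appendix A contains the proofs.

## 2. Model Averaging and the Price of Missing Responses

### 2.1. Model and Estimators

Following [7], consider

$$y_i=\mu_i+\epsilon_i=X_i'\beta+Z_i'\alpha(u_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

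where $X_i$ and $Z_i$ have countably many components. We condition on the covariates throughout. Since countably many covariates can span $\mathbb R^n$, we let $\mu=(\mu_1,\dots,\mu_n)'$ range over
$$\mathcal M=\{\mu:\max_i|\mu_i|\le C_\mu\},$$
where $C_\mu>0$ is fixed. The errors have mean zero and a fixed variance $\sigma^2>0$. The response $y_i$ is observed when $\delta_i=1$, which has probability $\pi_i>0$. The $2n$ variables $\epsilon_i,\delta_i$ are independent; this is the MAR assumption for independent units. Put $y=(y_1,\dots,y_n)'$, $\Delta=\operatorname{diag}(\delta_i)$ and $\Pi=\operatorname{diag}(\pi_i)$.

Each of $M$ candidates places some covariates in the linear part and gives others spline coefficients. Its hat matrix $P_{(m)}$, computed from all $n$ units, is an orthogonal projection of rank $l_m\ge1$. For $w$ in the simplex $\mathcal W$, let $P(w)=\sum_mw_mP_{(m)}$. Let $\mathcal F$ be the span of all candidate regressors, $l$ its dimension, and $\Phi$ an $n\times l$ matrix whose columns are an orthonormal basis of $\mathcal F$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

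With complete data, the risk of $P(w)y$ and the oracle risk are

$$R(w)=\|\{I-P(w)\}\mu\|^2+\sigma^2\operatorname{tr}P(w)^2,\qquad \xi=\min_{w\in\mathcal W}R(w).\tag{2}$$

Reference [7] applies $P(w)$ to the synthetic responses $\delta_iy_i/\pi_i$, whose variances are $\sigma_{\pi,i}^2=\sigma^2/\pi_i+(1/\pi_i-1)\mu_i^2$. The corresponding quantities are

$$R_\pi(w)=\|\{I-P(w)\}\mu\|^2+\sum_i\sigma^2_{\pi,i}\{P(w)^2\}_{ii},\qquad \xi_\pi=\min_{w\in\mathcal W}R_\pi(w).\tag{3}$$

Both $\xi$ and $\xi_\pi$ depend on $\mu$.

Under the conditions of [7], the HRC$_p$ estimator has loss $\{1+o_p(1)\}\xi_\pi$. Those conditions include $l=O(n^{1/2})$, $n^{1/2}=o(\xi_\pi)$ and a positive lower bound on the $\pi_i$. They give $0\le\xi_\pi-\xi=O(l)=o(\xi_\pi)$, so missingness costs nothing to first order. We call the best ratio of loss to $\xi$ that can be guaranteed on all of $\mathcal M$ the *price* of the missing responses.

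### 2.2. The Price and a Criterion That Attains It

Let $A$ be positive definite, and let $S\neq0$ be a symmetric matrix of the same size with $0\preceq S\preceq I$. Define

$$\mathcal B(\Sigma,A)=\operatorname{tr}\{\Sigma(I+A\Sigma)^{-1}\},\qquad 
\rho(S,A)=\sup_{\Sigma\succeq0}\frac{\mathcal B(\Sigma,A)}{\operatorname{tr}\{(I-S)\Sigma(I-S)\}+\operatorname{tr}S^2},\tag{4}$$

and

$$\rho_n=\sup_{w\in\mathcal W}\rho(P(w),\Pi).\tag{5}$$

The numerator in (4) is the Bayes risk under a $N(0,\Sigma)$ prior when the data have precision $A$. The denominator is the average risk of $S$ when the data have precision $I$. Lemma A1 shows that $\rho(S,A)$ is the smallest $t$ for which some square matrix $C$ satisfies

$$(I-C)'(I-C)\preceq t(I-S)^2,\qquad \operatorname{tr}(CA^{-1}C')\le t\operatorname{tr}S^2.\tag{6}$$

Such a $C$ inflates neither the squared bias nor the variance of $S$ by more than $t$. By Schur complements, minimizing $t$ is a semidefinite program. The pairing of normal priors with linear estimators goes back to [16], and a related trace functional appears in [17].

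The estimator is built in three steps from an estimate $\hat\pi\in[0,1]^n$ of the selection probabilities.

**Step 1: enlarge the model.** Put
$$h=\max_i(\Phi\Phi')_{ii},\qquad K=\max\{2,\lceil(h\log n)^{-1/4}\rceil\}.$$
Given $p\in[0,1]^n$, partition $[0,1]$ into $K$ consecutive intervals of length $1/K$. Let $D_j$ be the diagonal indicator matrix of the units whose $p_i$ lies in the $j$th interval. Let $f_{j1},\dots,f_{jl}$ be orthonormal eigenvectors of $\Phi'D_j\Phi$, and define

$$\mathcal F_1=\operatorname{span}\{D_j\Phi f_{jk}:\|D_j\Phi f_{jk}\|^2\ge K^{-3}\},\qquad \mathcal V(p)=\mathcal F\oplus(\mathcal F_1\cap\mathcal F^\perp).\tag{7}$$

This is a form of propensity score stratification [18], with poorly supported directions removed. Let the columns of $V$ be an orthonormal basis of $\mathcal V(\hat\pi)$, and let $\tilde l$ be their number.

**Step 2: fit the complete cases.** Compute

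$$\hat A=V'\Delta V,\qquad\hat\nu=\hat A^{-1}V'\Delta y,\qquad\hat\sigma^2=\frac{\|\Delta(y-V\hat\nu)\|^2}{\sum_i\delta_i-\tilde l}.\tag{8}$$

**Step 3: choose a smoother.** Let $\mathcal W_n$ consist of the weights in $\mathcal W$ whose entries are multiples of $1/(Mn)$. Put $S_w=V'P(w)V$, and let $C_w$ satisfy (6) for $(S_w,\hat A)$ with $t=\rho(S_w,\hat A)$. Let $\hat C$ minimize the Mallows-type criterion

$$\operatorname{Cr}(C)=\|(I-C)\hat\nu\|^2+2\hat\sigma^2\operatorname{tr}(C\hat A^{-1})\tag{9}$$

over $\mathcal L=\{S_w,C_w:w\in\mathcal W_n\}$. The estimator is $\hat\mu=V\hat C\hat\nu$. If (8) is undefined, set $\hat\mu=0$.

### 2.3. Conditions and Minimax Property

Let $\omega_n=\min_{w\in\mathcal W}\operatorname{tr}P(w)^2$ be the smallest effective dimension of an average. The design, the candidates and the $\pi_i$ may change with $n$, and limits are taken as $n\to\infty$.

- (Condition (C.1)) $\min_i\pi_i\ge C_\pi$ for a constant $C_\pi>0$.
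- (Condition (C.2)) $\max_iE\exp(\epsilon_i^2/C_\epsilon)\le2$ for a constant $C_\epsilon>0$.
- (Condition (C.3)) $h\log n\to0$.
- (Condition (C.4)) $M\log n/\omega_n\to0$.
- (Condition (C.5)) $\hat\pi$ depends only on the covariates and the $\delta_i$. It takes values in a nonrandom set of at most $n^{C_0}$ vectors, for a constant $C_0$, and $\max_i|\hat\pi_i-\pi_i|\to0$ in probability.

Condition (C.1) is also assumed in [7]. Condition (C.2) is stronger than the moment assumption there. Condition (C.3) concerns the encompassing model, and allows $l=o(n/\log n)$ when the leverages are of order $l/n$.

For Condition (C.4), note that $\omega_n\ge\min_ml_m/M$. If every candidate has a varying coefficient with $J_n$ linearly independent spline regressors, then $M^2\log n=o(J_n)$ suffices. Condition (C.5) holds when the $\pi_i$ are known. It also holds in a uniformly Lipschitz parametric model with a compact parameter set of fixed dimension, after a consistent estimator is rounded to a grid of mesh $1/n$, as in Le Cam's discretization device. Neither our conditions nor those of [7] imply the other set.

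**Theorem 1.** *Suppose that Conditions (C.1) and (C.3) hold, that $\omega_n\to\infty$, and that the errors are normal. For every $\varepsilon\in(0,1)$,*

$$\inf_{\tilde\mu}\ \sup_{\mu\in\mathcal M}\ \Pr\{\|\tilde\mu-\mu\|^2\ge(1-\varepsilon)\rho_n\xi\}\to1.\tag{10}$$

*The infimum is over all estimators based on the covariates, $\Delta$ and $\Delta y$, including those that use the true $\Pi$ and $\sigma$.*

**Theorem 2.** *Suppose that Conditions (C.1)–(C.5) hold. For every $\varepsilon>0$, the estimator of Section 2.2 satisfies*

$$\sup_{\mu\in\mathcal M}\Pr\big[\|\hat\mu-\mu\|^2>(1+\varepsilon)\min\{\rho_n\xi,\ \xi_\pi\}\big]\to0.\tag{11}$$

Thus, under Conditions (C.1)–(C.5) and normal errors, the price is asymptotically $\rho_n$. The term $\xi_\pi$ in (11) shows that, whenever the theorem of [7] also applies, $\hat\mu$ is asymptotically at least as good as the HRC$_p$ estimator.

## 3. Evaluation of the Price

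### 3.1. General Bounds

Let the columns of $\Phi_m$ be an orthonormal basis of the $m$th candidate's regressor space. Put $A_m=\Phi_m'\Pi\Phi_m$, and let $\lambda$ be the smallest eigenvalue of $\Phi'\Pi\Phi$. Equivalently, $\lambda$ is the smallest weighted response rate $\sum_i\pi_if_i^2/\sum_if_i^2$ over nonzero $f\in\mathcal F$.

**Theorem 3.** *For every $n$, every candidate family and all $\pi_i\in(0,1]$,*

$$1\le\max_m\frac{\operatorname{tr}A_m^{-1}}{l_m}\le\rho_n\le\frac1\lambda.\tag{12}$$

The lower bound is the usual variance inflation for a correctly specified candidate. For a single projection, the upper bound is a version of the subspace-angle bound for least squares [14,15]. The new point is that the same constant holds for every average. Shrinking a complete-case fit lets the shrinkage bias and the selection bias reinforce each other. The proof removes their cross product by rotating the fit out of $\mathcal F$.

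**Corollary 1.** *Suppose that the candidate regressors are fixed and satisfy Condition (C.3), and that the $\pi_i$ are drawn independently from one distribution on $[C_\pi,1]$. Then $\rho_n\to1/E\pi_1$ in probability.*

This describes selection driven by covariates that are independent of the candidate regressors. The mean may depend on those covariates arbitrarily, so complete-case fits can be biased. The price is nevertheless the same as for responses missing completely at random at the same overall rate.

### 3.2. Comparison with IPW Averaging

Suppose that the first candidate is contained in all the others and that $\mu$ lies in its regressor space. Every average is then unbiased, and $P(w)^2\succeq P_{(1)}$. Both oracles therefore choose the first candidate, and

$$\frac{\xi_\pi}{\xi}=\frac1{l_1}\sum_iP_{(1),ii}\left\{\frac1{\pi_i}+\Big(\frac1{\pi_i}-1\Big)\frac{\mu_i^2}{\sigma^2}\right\}.\tag{13}$$

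In the setting of Corollary 1, take $\mu=0$. The weights $P_{(1),ii}/l_1$ sum to one and are at most $h$, so (13) tends to $E(1/\pi_1)$ by Chebyshev's inequality.

If $\pi_1$ equals $a$ or $1-a$ with equal probabilities, the limiting price is $2$ for every $a\in(0,1)$. The limiting ratio of the IPW oracle is $1/\{2a(1-a)\}$, which can be arbitrarily large. Since this happens at $\mu=0$, removing the term in $\mu_i^2$ by augmentation would not close the gap.

### 3.3. An Example in Closed Form

Take one candidate, a varying intercept fitted by piecewise constant splines on $J$ cells. Split cell $j$ into two nonempty groups with selection probabilities $a_j$ and $b_j$, possibly equal. Let $\bar\pi_j$ be the mean of $\pi_i$ over the cell, and let $\kappa_j\ge1$ be the mean of $(\pi_i/\bar\pi_j)^2$.

**Theorem 4.** *(a) In this design, $\rho_n$ is the unique root in $[1,\infty)$ of*

$$t=\frac1J\sum_{j=1}^J\left\{\frac1{\bar\pi_j}+\frac{\bar\pi_j}{a_jb_j}\big(\sqrt{\kappa_j}-\sqrt t\big)_+^2\right\}.\tag{14}$$

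*(b) Let $t_n$ be the unique root in $[1,\infty)$ of*

$$t=\frac1J\sum_{j=1}^J\left\{\frac1{\bar\pi_j}+\frac{\bar\pi_j}{a_jb_j}\big(\sqrt{\kappa_j-1}-\sqrt{t-1}\big)_+^2\right\}.\tag{15}$$

*Then $t_n>\rho_n$ whenever $\max_j\kappa_j>\rho_n$. Suppose also that Condition (C.1) holds, the errors are normal, $J\to\infty$, and the smallest group size divided by $\log n$ tends to infinity. Then (10) holds with $t_n$ in place of $\rho_n$ for estimators taking values in $\mathcal F$.*

Part (b) covers complete-case, IPW and augmented fits of the candidate. It also covers data-driven averages over weighting schemes, such as those of [8].

For illustration, let 90% of the cells be fully observed. In each remaining cell, let a quarter of the units respond with probability one and the rest with probability $a$. Table 1 evaluates the formulas, which do not depend on $n$ in this case.

**Table 1.** Ratios to the complete-data oracle.

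| $a$ | Lower bound in (12) | Price $\rho_n$ | Bound $t_n$ within $\mathcal F$ | $1/\lambda$ | IPW oracle at $\mu=0$ |
|---|---|---|---|---|---|
| 0.1 | 1.21 | 1.27 | 1.33 | 3.08 | 1.675 |
| 0.01 | 1.29 | 2.00 | 2.17 | 3.88 | 8.425 |
| 0.001 | 1.30 | 3.00 | 3.12 | 3.99 | 75.925 |

As $a\to0$, the incomplete cells have $\kappa_j\to4$ and $\bar\pi_j/(a_jb_j)\to\infty$. Since $\rho_n\le4$, Equation (14) forces $\rho_n\to4$. An expected missing rate below 7.5% can therefore nearly quadruple the attainable loss, although the variance inflation under a correct model is below 1.3.

## 4. Conclusions

Under Conditions (C.1)–(C.5) and normal errors, the best uniform guarantee relative to the complete-data averaging oracle is the factor $\rho_n$. It depends on the design, the candidates and the selection probabilities, but not on $C_\mu/\sigma$. The IPW benchmark can exceed it by an arbitrarily large factor, and one estimator meets both benchmarks.

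Three questions remain open. First, our estimator searches a grid whose size is exponential in $M$; it establishes attainability, and an efficient version is needed for practice. Second, we have not treated heteroscedastic or heavy-tailed errors, or leverages that do not vanish. Third, we do not know how much the price rises when the selection probabilities cannot be estimated.

## Appendix A

Below, $c_0$ denotes a constant depending only on $C_\pi,C_\mu,C_\epsilon$ and $\sigma$. We use three standard inequalities.

First, let $V$ have $n$ rows, orthonormal columns and squared row norms at most $h_1$. Let $T$ be diagonal, with independent centered entries in $[-1,1]$. The matrix Bernstein inequality [21] gives

$$\Pr(\|V'TV\|>x)\le2n\exp\{-3x^2/(8h_1)\},\qquad0<x\le1.\tag{A1}$$

Second, assume Condition (C.2), and fix a vector $v$, a matrix $B$ and $x>0$. By the sub-Gaussian tail bound and the Hanson–Wright inequality [22], each of

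$$|v'\epsilon|\le c_0\|v\|\sqrt x,\qquad|\epsilon'B\epsilon-\sigma^2\operatorname{tr}B|\le c_0(\|B\|_F\sqrt x+\|B\|x)\tag{A2}$$

fails with probability at most $2e^{-x}$.

Third, let $z$ be normal with any mean and covariance $\sigma^2\Gamma\ne0$. Anderson's inequality [23] reduces the following bound to the centered case, where it is Chebyshev's inequality:

$$\Pr\{\|z\|^2\le(1-\eta)\sigma^2\operatorname{tr}\Gamma\}\le\frac{2\|\Gamma\|}{\eta^2\operatorname{tr}\Gamma},\qquad0<\eta<1.\tag{A3}$$

**Lemma A1.** *The number $\rho(S,A)$ is the smallest $t$ for which (6) has a solution. If $A\preceq I$, then $\rho(S,A)\le\|A^{-1}\|$. If $A_1^{-1}\preceq(1+\eta)A_2^{-1}$ with $\eta\ge0$, then $\rho(S,A_1)\le(1+\eta)\rho(S,A_2)$.*

**Proof of Lemma A1.** Completing the square gives
$$\mathcal B(\Sigma,A)=\min_C\big[\operatorname{tr}\{(I-C)\Sigma(I-C)'\}+\operatorname{tr}(CA^{-1}C')\big].$$
Hence (6) implies $\rho(S,A)\le t$. Taking $C=S$ shows that $\rho(S,A)\le\max(1,\|A^{-1}\|)$.

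The minimizer above is $I-A^{-1}(\Sigma+A^{-1})^{-1}$. For every $\Sigma$, it lies in the compact convex set $\mathcal C=\{C:\|C\|\le1+\|A\|\|A^{-1}\|\}$. With $t=\rho(S,A)$, put
$$F(C,\Sigma)=\operatorname{tr}\big[\{(I-C)'(I-C)-t(I-S)^2\}\Sigma\big]+\operatorname{tr}(CA^{-1}C')-t\operatorname{tr}S^2 .$$
This function is continuous, convex in $C$ and affine in $\Sigma$. Sion's minimax theorem [20] gives
$$\min_{C\in\mathcal C}\sup_{\Sigma\succeq0}F=\sup_{\Sigma\succeq0}\min_{C\in\mathcal C}F\le0.$$
For a minimizing $C$, the choice $\Sigma=0$ gives the second part of (6). Arbitrarily large rank-one $\Sigma$ give the first part. The last assertion of the lemma follows directly from (6). □

**Lemma A2.** *Assume Condition (C.1), and fix $p\in[0,1]^n$. Let $V$ be an orthonormal basis matrix of $\mathcal V(p)$. Put*
$$Q=VV',\quad A_V=V'\Pi V,\quad S_w=V'P(w)V,\quad\tilde\rho=\sup_w\rho(S_w,A_V),\quad\gamma=\frac3K+\max_i|p_i-\pi_i|.$$
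*Then:*

*(i) $\max_iQ_{ii}\le h_1:=(1+K^3)h$;*

*(ii) $\|(I-Q)\Pi Q\|\le\gamma$ and $\|V'\Pi^{-1}V-A_V^{-1}\|\le\gamma/C_\pi^2$;*

*(iii) $1\le\tilde\rho\le\rho_n\le(1+\gamma/C_\pi^2)\tilde\rho$.*

**Proof of Lemma A2.** (i) Let $Q_1$ project onto $\mathcal F_1$. The vectors $D_j\Phi f_{jk}$ are mutually orthogonal, and each is supported in one stratum. Thus $Q_1$ commutes with every $D_j$. For a unit $i$ in stratum $j$,
$$(Q_1)_{ii}\le K^3\sum_k(\Phi f_{jk})_i^2\le K^3h.$$
Since $Q\preceq\Phi\Phi'+Q_1$, part (i) follows.

(ii) Expand $\Phi\theta=\sum_{j,k}(f_{jk}'\theta)D_j\Phi f_{jk}$. The terms discarded in (7) have total squared norm at most $K\cdot K^{-3}\|\theta\|^2$, so $\|(I-Q_1)\Phi\|\le1/K<1$. Consequently, $\mathcal F$ and $Q_1\mathcal F$ have equal dimensions, and the sine of their largest principal angle is at most $1/K$.

We also have the orthogonal decomposition $\mathcal F_1=Q_1\mathcal F\oplus(\mathcal F_1\cap\mathcal F^\perp)$. Therefore $Q-Q_1$ is the difference of the projections onto $\mathcal F$ and $Q_1\mathcal F$, and $\|Q-Q_1\|\le1/K$.

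The matrix $\bar\Pi=\sum_j(j/K)D_j$ has norm at most one and satisfies $(I-Q_1)\bar\Pi Q_1=0$. Hence
$$\|(I-Q)\Pi Q\|\le2/K+\|\Pi-\bar\Pi\|\le\gamma.$$
The second bound follows from
$$V'\Pi^{-1}V-A_V^{-1}=-V'\Pi^{-1}(I-Q)\Pi VA_V^{-1}.$$

(iii) For any matrix $U$ with orthonormal columns, the identity $U'(I+\Pi U\Sigma U')^{-1}=(I+U'\Pi U\Sigma)^{-1}U'$ gives

$$\mathcal B(U\Sigma U',\Pi)=\mathcal B(\Sigma,U'\Pi U).\tag{A4}$$

Since $P(w)=VS_wV'$, it follows that $\tilde\rho$ is the supremum in (4) and (5) restricted to covariances supported on $\mathcal V(p)$. Thus $\tilde\rho\le\rho_n$. For $P(w)=P_{(m)}$ and covariance $\tau P_{(m)}$, the ratio in (4) is

$$l_m^{-1}\operatorname{tr}(\tau^{-1}I+A_m)^{-1}\longrightarrow l_m^{-1}\operatorname{tr}A_m^{-1}\ge1\qquad(\tau\to\infty).\tag{A5}$$

This covariance is supported on $\mathcal V(p)$, so $\tilde\rho\ge1$.

Finally, let $C$ satisfy (6) for $(S_w,A_V)$ with $t=\tilde\rho$. Since $t\ge1$, the matrix $VCV'$ satisfies the first part of (6) for $P(w)$. By (ii) and $A_V^{-1}\succeq I$,
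$$\operatorname{tr}(CV'\Pi^{-1}VC')\le(1+\gamma/C_\pi^2)\,\tilde\rho\operatorname{tr}P(w)^2.$$
Lemma A1 completes the proof. □

Under Condition (C.3), we have $K\to\infty$, $h_1\log n\to0$ and $\tilde l\le nh_1=o(n)$.

**Lemma A3.** *Assume Conditions (C.1), (C.3) and (C.5). Take $p=\hat\pi$ in Lemma A2, and put $r=(I-Q)\mu$. For every $\eta>0$, with probability tending to one uniformly in $\mu$,*
$$\|\hat A-A_V\|\le\eta,\qquad\|V'\Delta r\|\le\eta\|r\|.$$

**Proof of Lemma A3.** First fix $p$, so that $V$ and $r$ are nonrandom. Inequality (A1) applies to $\hat A-A_V=V'(\Delta-\Pi)V$.

The variable $\|V'(\Delta-\Pi)r\|$ has mean at most $h_1^{1/2}\|r\|$. Changing $\delta_i$ changes it by at most $h_1^{1/2}|r_i|$. The bounded differences inequality [24] therefore gives
$$\Pr\{\|V'(\Delta-\Pi)r\|>(h_1^{1/2}+x)\|r\|\}\le\exp(-2x^2/h_1).$$
For fixed $x$, both tail bounds decay faster than any power of $n$. A union bound covers all $n^{C_0}$ possible values of $\hat\pi$. Lastly, $\|V'\Pi r\|\le\gamma\|r\|$ by Lemma A2(ii), and $\gamma=o_p(1)$ at $p=\hat\pi$. □

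**Proof of Theorem 1.** Use Lemma A2 with $p=(\pi_1,\dots,\pi_n)'$. Then $V$ is nonrandom and $\tilde\rho/\rho_n\to1$. Fix $\eta\in(0,1)$. Choose $w$ and a positive definite $\Sigma_0$ at which the ratio in (4) for $(S_w,A_V)$ is at least $(1-\eta)\tilde\rho$. Put
$$\Sigma=(\Sigma_0^{-1}+\eta A_V)^{-1},\qquad D=\operatorname{tr}\{(I-S_w)\Sigma(I-S_w)\}+\operatorname{tr}S_w^2.$$
Then $\Sigma\preceq\Sigma_0$, $\|\Sigma\|\le1/(\eta C_\pi)$ and $D\ge\omega_n\to\infty$. Moreover,

$$\mathcal B(\Sigma,A_V)=\operatorname{tr}\{\Sigma_0^{-1}+(1+\eta)A_V\}^{-1}\ge\frac{\mathcal B(\Sigma_0,A_V)}{1+\eta}\ge\frac{1-\eta}{1+\eta}\,\tilde\rho D.\tag{A6}$$

Draw $\mu=V\nu$ with $\nu\sim N(0,\sigma^2\Sigma)$, independently of the errors and the indicators. Each $\mu_i$ has variance at most $\sigma^2h_1/(\eta C_\pi)=o(1/\log n)$. Hence $\Pr(\mu\in\mathcal M)\to1$.

Under this prior, $R(w)$ has mean $\sigma^2D$ and variance at most $2\sigma^4\|\Sigma\|D$. Thus $\xi\le R(w)\le(1+\eta)\sigma^2D$ with probability tending to one.

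Given the data, $\nu$ is normal with covariance $\sigma^2\Gamma$, where $\Gamma=(\Sigma^{-1}+V'\Delta V)^{-1}\preceq\Sigma$. By (A1), $V'\Delta V\preceq(1+\eta)A_V$ with probability tending to one. On that event,
$$\operatorname{tr}\Gamma\ge\mathcal B(\Sigma,A_V)/(1+\eta)\to\infty.$$

Every estimator satisfies $\|\tilde\mu-\mu\|\ge\|V'\tilde\mu-\nu\|$. Apply (A3) to the posterior distribution and use (A6). With joint probability tending to one, uniformly over estimators, we have $\mu\in\mathcal M$ and
$$\|\tilde\mu-\mu\|^2\ge(1-\eta)\sigma^2\operatorname{tr}\Gamma\ge\frac{(1-\eta)^2}{(1+\eta)^3}\,\tilde\rho\,\xi .$$
For small enough $\eta$ and large $n$, the right side is at least $(1-\varepsilon)\rho_n\xi$. The supremum in (10) is then at least this joint probability. □

**Proof of Theorem 2.** It suffices to argue along an arbitrary sequence of means in $\mathcal M$. Since $\xi\ge\sigma^2\omega_n$, we have $M\log n=o(\xi)$.

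*Reduction.* Write $\mu=V\nu+r$ with $\nu=V'\mu$. Since $\mathcal F\subset\mathcal V(\hat\pi)$,

$$R(w)=\|r\|^2+\|(I-S_w)\nu\|^2+\sigma^2\operatorname{tr}S_w^2.\tag{A7}$$

In particular, $\|r\|^2\le\xi$. With probability tending to one, $\hat A\succeq(C_\pi/2)I$ and $\sum_i\delta_i-\tilde l\ge C_\pi n/2$. We work on this event and condition on $\Delta$. This fixes $V$ and $\mathcal L$ and leaves the law of $\epsilon$ unchanged.

We have $\hat\nu=\bar\nu+e$, where
$$\bar\nu=\nu+\hat A^{-1}V'\Delta r,\qquad e=\hat A^{-1}V'\Delta\epsilon.$$
The matrix multiplying $\epsilon$ has norm at most $c_0$, and $e$ has conditional covariance $\sigma^2\hat A^{-1}$. Lemma A3 gives $\|\bar\nu-\nu\|^2=o_p(\xi)$. By Lemma A1 and (6), every $C\in\mathcal L$ has $\|C\|\le c_0$.

*Selection.* This step is the usual analysis of a Mallows criterion [19]. Put
$$\ell(C)=\|C\hat\nu-\bar\nu\|^2,\qquad q(C)=\|(I-C)\bar\nu\|^2+\sigma^2\operatorname{tr}(C\hat A^{-1}C').$$
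Since $\hat A\preceq I$, we have $\sigma^2\|C\|_F^2\le q(C)$. Expanding the squares gives
$$\ell(C)-q(C)=-2\bar\nu'(I-C)'Ce+\{\|Ce\|^2-\sigma^2\operatorname{tr}(C\hat A^{-1}C')\}$$
and
$$\begin{aligned}\operatorname{Cr}(C)-\|e\|^2-\ell(C)={}&2e'(I-C)\bar\nu-2\{e'Ce-\sigma^2\operatorname{tr}(C\hat A^{-1})\}\\&+2(\hat\sigma^2-\sigma^2)\operatorname{tr}(C\hat A^{-1}).\end{aligned}$$

As functions of $\epsilon$, the two linear forms have coefficient norms at most $c_0q(C)^{1/2}$. The two quadratic forms have Frobenius norms at most $c_0q(C)^{1/2}$ and spectral norms at most $c_0$. Also,
$$|\mathcal L|\le2\binom{Mn+M}{M}\le2\{3(n+1)\}^M.$$
Apply (A2) with $x=\log(n|\mathcal L|)=o(\xi)$ and take a union bound. All four terms are then $o_p(1)\{q(C)+\xi\}$, uniformly over $\mathcal L$.

For the remaining term, note that $\Delta(y-V\hat\nu)=N(r+\epsilon)$. Here $N=\Delta-\Delta V\hat A^{-1}V'\Delta$ is an orthogonal projection of rank $\sum_i\delta_i-\tilde l$. By (A2),
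$$\hat\sigma^2-\sigma^2=O_p(n^{-1/2}+\xi/n).$$
In addition, $|\operatorname{tr}(C\hat A^{-1})|\le c_0\min[\{\tilde l\,q(C)\}^{1/2},\tilde l\,]$. The product is therefore bounded, uniformly over $\mathcal L$, by
$$O_p(1)\big[(\tilde l/n)^{1/2}q(C)^{1/2}+(\tilde l/n)\xi\big]=o_p(1)\{q(C)+\xi\}.$$

Both $\ell(C)$ and $\operatorname{Cr}(C)-\|e\|^2$ thus differ from $q(C)$ by $o_p(1)\{q(C)+\xi\}$, uniformly. Since $\hat C$ minimizes the criterion,
$$\ell(\hat C)\le\{1+o_p(1)\}\min_{C\in\mathcal L}q(C)+o_p(\xi).$$
Replace $\bar\nu$ by $\nu$, using the triangle inequality, $\|\bar\nu-\nu\|^2=o_p(\xi)$ and $\|C\|\le c_0$. This yields

$$\|\hat\mu-\mu\|^2\le\{1+o_p(1)\}\min_{C\in\mathcal L}\big[\|r\|^2+\|(I-C)\nu\|^2+\sigma^2\operatorname{tr}(C\hat A^{-1}C')\big]+o_p(\xi).\tag{A8}$$

*The two benchmarks.* Lemmas A2 and A3 give
$$\hat A^{-1}\preceq\{1+o_p(1)\}A_V^{-1},\qquad A_V^{-1}\preceq\{1+o_p(1)\}V'\Pi^{-1}V.$$
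By Lemmas A1 and A2(iii), $\sup_w\rho(S_w,\hat A)\le\{1+o_p(1)\}\rho_n$. For $C=C_w$, relations (6), (A7) and $\rho_n\ge1$ bound the bracket in (A8) by $\{1+o_p(1)\}\rho_nR(w)$. For $C=S_w$, the inequality $\sigma^2/\pi_i\le\sigma_{\pi,i}^2$ bounds it by $\{1+o_p(1)\}R_\pi(w)$. Both bounds are uniform in $w$.

Every $w\in\mathcal W$ is within $\ell_1$-distance $1/n$ of $\mathcal W_n$. This rounding changes $P(w)^2$ and $\{I-P(w)\}^2$ by at most $2/n$ in norm. It therefore changes $R(w)$ and $R_\pi(w)$ by $O(1)=o(\xi)$. Since $\xi\le\min(\rho_n\xi,\xi_\pi)$, (11) follows. □

**Proof of Theorem 3.** The lower bounds follow from (A4) and (A5), which need only $\pi_i\in(0,1]$. For the upper bound, fix $w$. We construct a solution of (6) for $(P(w),\Pi)$ with $t=1/\lambda$. If $\lambda=1$, then $\Pi\Phi=\Phi$, and $C=P(w)$ works. Otherwise, put
$$A=\Phi'\Pi\Phi,\quad S=\Phi'P(w)\Phi,\quad G=I-S,\quad c=\sqrt\lambda,\quad s=\sqrt{1-\lambda},$$
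$$L=\Pi\Phi A^{-1},\qquad\Psi=\frac cs(\Phi-L),\qquad H=(c^2I+s^2G^2)^{-1}.$$
We have $\Phi'L=I$ and $L'L\preceq L'\Pi^{-1}L=A^{-1}\preceq\lambda^{-1}I$. Consequently,
$$\Phi'\Psi=0,\qquad\Psi'\Psi=\frac{c^2}{s^2}(L'L-I)\preceq I.$$
Define

$$C=c\,(c\Phi+s\Psi G)HSL'.\tag{A9}$$

*Variance.* The Gram matrix of $c\Phi+s\Psi G$ is at most $H^{-1}$, and $c^2H\preceq I$. Hence
$$\operatorname{tr}(C\Pi^{-1}C')\le c^2\operatorname{tr}(SHSA^{-1})\le\operatorname{tr}(S^2A^{-1})\le\lambda^{-1}\operatorname{tr}P(w)^2.$$

*Bias.* Write any $\mu\in\mathbb R^n$ as $\Phi\theta+r$ with $r\perp\mathcal F$, and put $\zeta=\Psi'r$. Then $\|\zeta\|\le\|r\|$ and $cL'\mu=c\theta-s\zeta$. Let $\mathrm i$ be the imaginary unit. Since $(cI+\mathrm isG)H=(cI-\mathrm isG)^{-1}$, we have $C\mu=\Phi\theta_1+\Psi\zeta_1$, where the real vectors $\theta_1,\zeta_1$ satisfy
$$\theta_1+\mathrm i\zeta_1=(cI-\mathrm isG)^{-1}S(c\theta-s\zeta).$$
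Using $S+G=I$, direct multiplication gives

$$(cI-\mathrm isG)\{(\theta_1-\theta)+\mathrm i(\zeta_1-\zeta)\}=-(c-\mathrm is)(G\theta+\mathrm i\zeta).\tag{A10}$$

All singular values of $cI-\mathrm isG$ are at least $c$, and $|c-\mathrm is|=1$. Therefore,
$$\|\theta_1-\theta\|^2+\|\zeta_1-\zeta\|^2\le\lambda^{-1}(\|G\theta\|^2+\|\zeta\|^2).$$
Since $\Psi'\Psi\preceq I$, we also have $\|\Psi\zeta_1-r\|^2\le\|\zeta_1-\zeta\|^2+\|r\|^2-\|\zeta\|^2$. Combining these inequalities,
$$\|C\mu-\mu\|^2\le\lambda^{-1}(\|G\theta\|^2+\|r\|^2)=\lambda^{-1}\|\{I-P(w)\}\mu\|^2.$$
Both parts of (6) hold, and Lemma A1 gives the result. □

**Proof of Corollary 1.** Apply (A1) with $T=\Pi-(E\pi_1)I$. It gives $\|\Phi'\Pi\Phi-(E\pi_1)I\|\to0$ in probability. By (12), $\|\Phi'\Pi\Phi\|^{-1}\le\rho_n\le\lambda^{-1}$, and both bounds tend to $1/E\pi_1$. □

**Proof of Theorem 4.** The right sides of (14) and (15) are continuous, nonincreasing in $t$ and at least one. Each equation therefore has a unique root in $[1,\infty)$.

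(a) Since $\rho_n\ge1$, it suffices to consider (6) with $t\ge1$. Let $E_j$ project onto the plane spanned by the two group indicators of cell $j$. Each $E_j$ commutes with $P_{(1)}$ and $\Pi$. Replacing $C$ by $\sum_jE_jCE_j$ does not increase $\|C\Pi^{-1/2}\|_F$. It preserves the bias constraint on each plane, and that constraint holds on their orthogonal complement because $t\ge1$. We may thus minimize the variance plane by plane.

In plane $j$, take the orthonormal basis $\phi_j,\psi_j$, where $\phi_j$ is the normalized cell indicator. In this basis, $\Pi$ has determinant $a_jb_j$ and first diagonal entry $\bar\pi_j$. After a choice of sign for $\psi_j$, its off-diagonal entry is $\bar\pi_jk_j$, where $k_j=\sqrt{\kappa_j-1}$. Its inverse $W$ therefore has entries

$$W_{22}=\frac{\bar\pi_j}{a_jb_j},\qquad W_{12}=-k_jW_{22},\qquad W_{11}=\frac1{\bar\pi_j}+k_j^2W_{22}.\tag{A11}$$

The bias constraint says that $C\phi_j=\phi_j$ and $C\psi_j=x_1\phi_j+x_2\psi_j$, with $x_1^2+(1-x_2)^2\le t$. The variance contributed by this plane is
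$$W_{11}+2x_1W_{12}+(x_1^2+x_2^2)W_{22}=\frac1{\bar\pi_j}+W_{22}\{(x_1-k_j)^2+x_2^2\}.$$
The distance from $(k_j,0)$ to the constraint disc is $(\sqrt{\kappa_j}-\sqrt t)_+$. Hence (6) is solvable exactly when the right side of (14) is at most $t$. This proves (a).

(b) For $1\le t<\kappa$, we have $\sqrt{\kappa-1}-\sqrt{t-1}>\sqrt\kappa-\sqrt t$. If $\max_j\kappa_j>\rho_n$, the right side of (15) at $t=\rho_n$ therefore exceeds $\rho_n$, and so $t_n>\rho_n$.

Fix $\varepsilon\in(0,1)$. Along indices with $t_n\le1+\varepsilon/2$, the lower bound follows from Theorem 1, applied with $\varepsilon/2$, and $\rho_n\ge1$. Along the other indices, the numbers
$$\tau_j=\frac{\bar\pi_j}{a_jb_j}\left(\frac{k_j}{\sqrt{t_n-1}}-1\right)_+$$
are at most $C_\pi^{-1}\sqrt{2/\varepsilon}$, because $|W_{12}|\le C_\pi^{-1}$.

Fix $\eta\in(0,1)$, and draw $\mu=\sum_j(\theta_j\phi_j+\zeta_j\psi_j)$ with independent coefficients
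$$\theta_j\sim N\big(0,\sigma^2/(\eta C_\pi)\big),\qquad\zeta_j\sim N(0,\sigma^2\tau_j).$$
The matrix $V$ with columns $\phi_j,\psi_j$ has squared row norms $o(1/\log n)$. As in the proof of Theorem 1, both $\mu\in\mathcal M$ and $V'\Delta V\preceq(1+\eta)V'\Pi V$ hold with probability tending to one.

On the latter event, and when $\tau_j>0$, the posterior precision of $(\theta_j,\zeta_j)/\sigma$ is at most $(1+2\eta)\{W^{-1}+\operatorname{diag}(0,1/\tau_j)\}$. The posterior variance of $\theta_j$ is therefore at least $\sigma^2g_j/(1+2\eta)$, where
$$g_j=W_{11}-\frac{W_{12}^2}{W_{22}+\tau_j}\ge1.$$
The same bound holds for $\tau_j=0$ by continuity. Substitution from (A11) shows that $g_j-(t_n-1)\tau_j$ is the $j$th summand of (15) at $t=t_n$. Thus
$$\sum_j(g_j+\tau_j)=t_n\Big(J+\sum_j\tau_j\Big).$$

An estimator $\sum_j\tilde\theta_j\phi_j$ in $\mathcal F$ has loss $\|\tilde\theta-\theta\|^2+\|\zeta\|^2$, while $\xi=\sigma^2J+\|\zeta\|^2$. Since the $\tau_j$ are bounded, $\|\zeta\|^2=\sigma^2\sum_j\tau_j+o_p(J)$. Apply (A3) to the posterior distribution of $\theta$, whose covariance has bounded norm and diverging trace. With probability tending to one, uniformly over these estimators, the ratio of loss to $\xi$ is at least
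$$\frac{1-\eta}{1+2\eta}\,t_n-o_p(1).$$
Choosing $\eta$ small and bounding the prior average by the supremum over $\mathcal M$ completes the proof. □

## References

1. Hansen, B.E. Least squares model averaging. *Econometrica* **2007**, *75*, 1175–1189.
2. Wan, A.T.K.; Zhang, X.; Zou, G. Least squares model averaging by Mallows criterion. *J. Econom.* **2010**, *156*, 277–283.
3. Liu, Q.; Okui, R. Heteroscedasticity-robust $C_p$ model averaging. *Econom. J.* **2013**, *16*, 463–472.
4. Zhu, R.; Wan, A.T.K.; Zhang, X.; Zou, G. A Mallows-type model averaging estimator for the varying-coefficient partially linear model. *J. Am. Stat. Assoc.* **2019**, *114*, 882–892.
5. Wei, Y.; Wang, Q.; Liu, W. Model averaging for linear models with responses missing at random. *Ann. Inst. Stat. Math.* **2021**, *73*, 535–553.
6. Wei, Y.; Wang, Q. Cross-validation-based model averaging in linear models with responses missing at random. *Stat. Probab. Lett.* **2021**, *171*, 108990.
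7. Zeng, J.; Cheng, W.; Hu, G. Optimal model averaging estimation for the varying-coefficient partially linear models with missing responses. *Mathematics* **2023**, *11*, 1883.
8. Zhang, Y.; Xie, T.; Zhang, X. Handling covariate shift by model averaging. *arXiv* **2026**, arXiv:2608.14025.
9. Efromovich, S. Nonparametric regression with responses missing at random. *J. Stat. Plan. Inference* **2011**, *141*, 3744–3752.
10. Shimodaira, H. Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Stat. Plan. Inference* **2000**, *90*, 227–244.
11. Lumley, T. Robustness of semiparametric efficiency in nearly-true models for two-phase samples. *arXiv* **2017**, arXiv:1707.05924.
12. Lei, Q.; Hu, W.; Lee, J.D. Near-optimal linear regression under distribution shift. *arXiv* **2021**, arXiv:2106.12108.
13. Ma, C.; Pathak, R.; Wainwright, M.J. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Stat.* **2023**, *51*, 738–761.
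14. Binev, P.; Cohen, A.; Dahmen, W.; DeVore, R.; Petrova, G.; Wojtaszczyk, P. Data assimilation in reduced modeling. *SIAM/ASA J. Uncertain. Quantif.* **2017**, *5*, 1–29.
15. Berger, P.; Gröchenig, K.; Matz, G. Sampling and reconstruction in distinct subspaces using oblique projections. *arXiv* **2017**, arXiv:1706.06444.
16. Pinsker, M.S. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **1980**, *16*, 120–133.
17. Pathak, R.; Wainwright, M.J.; Xiao, L. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Ann. Stat.* **2024**, *52*.
18. Rosenbaum, P.R.; Rubin, D.B. The central role of the propensity score in observational studies for causal effects. *Biometrika* **1983**, *70*, 41–55.
19. Li, K.C. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Stat.* **1987**, *15*, 958–975.
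20. Sion, M. On general minimax theorems. *Pac. J. Math.* **1958**, *8*, 171–176.
21. Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **2012**, *12*, 389–434.
22. Rudelson, M.; Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **2013**, *18*, no. 82.
23. Anderson, T.W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Am. Math. Soc.* **1955**, *6*, 170–176.
24. McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*; Cambridge University Press: Cambridge, UK, 1989; pp. 148–188.
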